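\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Action Robust Policy Iteration and a Short Proof of Its Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An action robust policy must perform well even though, at every step, an
adversary may override it with probability $\alpha$. Tessler, Efroni and Mannor
compute such policies by a soft policy iteration with step size $\eta$, and
prove that each iteration shrinks the error by the factor $1-\eta+\gamma\eta$.
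We give a short, self-contained proof of their theorem, with the same
assumptions and the same constant. The error is measured from the limit of the
iterates. One linear inequality then gives the rate and also shows that this
limit is the value of the game. No Bellman optimality operator, fixed point
theorem or minimax theorem is used. Given the minimax theorem for one-shot games,
the same proof covers their extension to general zero-sum Markov games.
\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL), the action that reaches the system may differ
from the one the agent selected. \citet{tessler} model this by the
\emph{Probabilistic Action Robust MDP} (PR-MDP), and solve it by a soft form of
Policy Iteration (PI): the agent plays a best response, and the adversary takes
a Frank--Wolfe step. Their main result (Theorem~3 there) states that the
resulting values $v_k$ contract toward the robust value $v^*$.

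Previously, results of this kind have been proved in two stages. The first
solves the game: it introduces nonlinear Bellman operators, shows that they are
contractions, and identifies their fixed points with optimal values. The second
compares the algorithm with these operators. The first stage is the larger one,
and much of it is usually imported from the literature.

Our approach does without the first stage. The values $v_k$ decrease, so they
have a limit $w$. If $h$ denotes the outcome of one greedy step of both players
at $w$, then $h\le w$ and
\[
  0\;\le\; v_{k+1}-w\;\le\; M_k(v_k-w)-\eta(w-h),
\]
where $M_k$ is a nonnegative matrix with row sums $1-\eta+\gamma\eta$. Dropping
the last term gives the rate. Letting $k\to\infty$ gives $h=w$, and hence
$w=v^*$. Section~\ref{sec:pr} states the result, and Appendix~\ref{app:pr}
proves it in full. Section~\ref{sec:nr} treats general games, and
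Section~\ref{sec:related} compares the proof with earlier ones.

\section{Preliminaries}

\subsection{Markov Decision Process}

A Markov Decision Process (MDP) has a finite state space $\mathcal S$, a
nonempty compact metric action space $\mathcal A$, a discount factor
$\gamma\in(0,1)$, and rewards $r(s,a)$ and transition probabilities
$P(s'\mid s,a)$ that are continuous in $a$. Policies are stationary and may be
stochastic, and $\Pi=\mathcal A^{\mathcal S}$ is the set of deterministic ones.
Averaging over the actions of a policy $\pi$ gives a vector $r^\pi$ and a
stochastic matrix $P^\pi$. For $x\in\mathbb R^{\mathcal S}$ we write
$T^\pi x=r^\pi+\gamma P^\pi x$. Inequalities and extrema of vectors are taken
state by state.

\subsection{Zero-Sum Games}\label{sec:games}

In a zero-sum Markov game, an adversary also picks an action, from a nonempty
compact metric space $\mathcal B$, and $r$ and $P$ are jointly continuous in the
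two actions. An agent policy $\pi$ and an adversary policy $\nu$ give a vector
$r^{\pi,\nu}$ and a stochastic matrix $P^{\pi,\nu}$. Set
\[
  T^{\pi,\nu}x=r^{\pi,\nu}+\gamma P^{\pi,\nu}x,\qquad
  N^{\pi,\nu}=(I-\gamma P^{\pi,\nu})^{-1}=\sum_{t\ge0}(\gamma P^{\pi,\nu})^t .
\]
The vector $T^{\pi,\nu}x$ is affine in each policy and nondecreasing in $x$. The
expected discounted reward is $v^{\pi,\nu}=N^{\pi,\nu}r^{\pi,\nu}$. Hence
$T^{\pi,\nu}v^{\pi,\nu}=v^{\pi,\nu}$ and, for every $x$,
\begin{equation}\label{eq:id}
  v^{\pi,\nu}-x=N^{\pi,\nu}\,(T^{\pi,\nu}x-x).
\end{equation}
The series shows that $N^{\pi,\nu}d\ge d$ whenever $d\ge0$. Taking
$d=\pm(T^{\pi,\nu}x-x)$ gives
\begin{equation}\label{eq:sign}
  T^{\pi,\nu}x\le x\ \Longrightarrow\ v^{\pi,\nu}\le T^{\pi,\nu}x,
  \qquad\quad
  T^{\pi,\nu}x\ge x\ \Longrightarrow\ v^{\pi,\nu}\ge T^{\pi,\nu}x .
\end{equation}
Lastly, we call a pair $(\pi',\nu')$ \emph{greedy at $x$} if
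\[
  T^{\pi,\nu'}x\;\le\;T^{\pi',\nu'}x\;\le\;T^{\pi',\nu}x
  \qquad\text{for all }\pi,\nu .
\]

\section{Probabilistic Action Robust MDP}\label{sec:pr}

This section recalls the model and the algorithm of \citet{tessler}, and then
states the contraction theorem.

\begin{defn}
Given an MDP and $\alpha\in[0,1]$, the PR-MDP is the game with
$\mathcal B=\mathcal A$ in which the system executes the policy
$(1-\alpha)\pi+\alpha\nu$. Thus
\begin{equation}\label{eq:split}
  T^{\pi,\nu}=(1-\alpha)T^\pi+\alpha T^\nu .
\end{equation}
Its robust value is $v^*=\sup_\pi\inf_{\nu\in\Pi}v^{\pi,\nu}$.
\end{defn}

In words, a coin decides at each step which player acts. Greedy pairs are
therefore explicit. Given $x$, let $\pi_x^+\in\Pi$ maximize, and let
$\pi_x^-\in\Pi$ minimize, the continuous function
$a\mapsto r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)x(s')$ in each state $s$. Then
$T^{\pi_x^-}x\le T^\pi x\le T^{\pi_x^+}x$ for every $\pi$. By \eqref{eq:split},
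the pair $(\pi_x^+,\pi_x^-)$ is greedy at $x$.

\subsection{Soft Policy Iteration for PR-MDP}

\begin{algo}[Soft PR-PI]\label{alg}
Fix $\eta\in(0,1]$ and any adversary policy $\nu_0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $\pi_k\in\argmax_\pi v^{\pi,\nu_k}$, and set $v_k=v^{\pi_k,\nu_k}$.
\item Choose $\beta_k\in\argmin_\nu D_k(\nu)$, where
  $D_k(\nu)=\frac{d}{d\epsilon}\big|_{\epsilon=0^+}\,
  v^{\pi_k,(1-\epsilon)\nu_k+\epsilon\nu}$.
\item Set $\nu_{k+1}=(1-\eta)\nu_k+\eta\beta_k$.
\end{enumerate}
\end{algo}

Here $D_k(\nu)$ is the pairing of $\nu-\nu_k$ with the gradient of
$v^{\pi_k,\cdot}$ at $\nu_k$, so steps 2 and 3 form the Frank--Wolfe update. Ties
may be broken arbitrarily. Both choices are always possible
(Appendix~\ref{app:exist}), so a run that is stopped early is an initial segment
of an infinite run.

The next proposition records what steps 1 and 2 achieve (proof in
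Appendix~\ref{app:prop}).

\begin{proposition}\label{prop}
For every $k$:
\begin{enumerate}
\item[(i)] $T^{\pi,\nu_k}v_k\le v_k$ for all $\pi$;
\item[(ii)] there is a policy $\mu_k$ such that $(\mu_k,\beta_k)$ is greedy at
  $v_k$.
\end{enumerate}
\end{proposition}

These two facts lead directly to the main theorem (proof in
Appendix~\ref{app:thm}).

\begin{theorem}\label{thm}
For all $\alpha\in[0,1]$, $\eta\in(0,1]$ and $k\ge0$, Algorithm~\ref{alg}
satisfies
\[
  \|v_{k+1}-v^*\|_\infty\le(1-\eta+\gamma\eta)\,\|v_k-v^*\|_\infty .
\]
Moreover, there are $\pi^*,\nu^*\in\Pi$ with
$v^{\pi,\nu^*}\le v^*\le v^{\pi^*,\nu}$ for all $\pi,\nu$.
\end{theorem}

The first claim is Theorem~3 of \citet{tessler}. The second is their
Proposition~1, on deterministic optimal policies and strong duality, which here
falls out of the same argument.

\begin{remark}
Replacing $(r,\alpha)$ by $(-r,1-\alpha)$ exchanges the players, and by the
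second claim it changes the value to $-v^*$. The rate therefore also holds when
the adversary plays the best response and the agent takes the soft step.
\end{remark}

\section{Noisy Action Robust MDP and General Games}\label{sec:nr}

In the Noisy Action Robust MDP of \citet{tessler}, the set
$\mathcal A\subset\mathbb R^n$ is convex, and the system executes the action
$(1-\alpha)a+\alpha b$. This is a game as in Section~\ref{sec:games}, but
\eqref{eq:split} may fail. For arbitrary such games, their Appendix~A.2 replaces
step 2 of Algorithm~\ref{alg} by
\begin{equation}\label{eq:minmax}
  \beta_k\in\argmin_\nu\max_\pi T^{\pi,\nu}v_k
\end{equation}
and obtains the same rate. Our argument covers this version too (proof in
Appendix~\ref{app:mg}).

\begin{theorem}\label{thm:mg}
In any game of Section~\ref{sec:games}, let
$v^*=\sup_\pi\inf_\nu v^{\pi,\nu}$, and run Algorithm~\ref{alg} with
\eqref{eq:minmax} as step 2. Then the conclusions of Theorem~\ref{thm} hold,
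except that $\pi^*$ and $\nu^*$ may be stochastic.
\end{theorem}

\section{Related Work}\label{sec:related}

\textbf{Action Robust RL:} The results above are due to \citet{tessler}; our
contribution is the proof. Theirs adapts \citet{scherrer} to two players. It
defines five Bellman operators, proves four contraction statements, and draws on
the minimax theorem of \citet{sion}, the optimality equation
\citep[Theorem~6.2.10]{puterman}, the equilibrium theorem of
\citet[Proposition~3.2]{patek} and the policy gradient theorem \citep{sutton}.
The optimality equation that mixes a maximum with a minimum is also studied by
\citet{klima} and, for finite horizons, by \citet{liu}.

\medskip\noindent
\textbf{Policy Iteration:} The shortest earlier argument that we know for this
rate is that of \citet[Theorem~1(b)]{bhandari}, for a single player. They show
$v_{k+1}\le(1-\eta)v_k+\eta Tv_k$, where $T$ is the optimality operator, and then
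use the known facts that $T$ is a contraction and that $Tv^*=v^*$. To carry this
over to the PR-MDP, one must supply those facts for the operator of the game,
and their analogues for the best response operator. \citet{hansen} take this
route for turn-based games with $\eta=1$, and recent analyses of PI also rest on
contracting optimality operators \citep{asadi,grand,nanda}.
Table~\ref{tab} lists what the present proof removes.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Ingredient & Tessler et al. & Bhandari--Russo, adapted & Here\\
\midrule
Minimax theorem & used & not used & not used\\
Contraction of nonlinear operators & used & used & not used\\
Banach's fixed point theorem & used & used & not used\\
Optimality equation of the game & input & input & by-product\\
Policy gradient formula & input & input & read off \eqref{eq:id}\\
\bottomrule
\end{tabular}
\caption{Ingredients of three proofs of the contraction for the PR-MDP.}
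\label{tab}
\end{table}

\noindent
\textbf{Classical Tools:} Identity \eqref{eq:id} is a form of the performance
difference lemma \citep{kakade}, and \eqref{eq:sign} is the policy improvement
principle of \citet{howard}. The link between Frank--Wolfe and greedy steps
comes from \citet{geist}. Our descent step is the one in \citet{tessler} and
\citet{bhandari}, written with affine maps only. Passing to the monotone limit of
strategy iteration is an old idea \citep{hoffman,rao}, as is checking that a
greedy pair at a fixed point is an equilibrium \citep{shapley}. What we add is
to keep the residual $w-h$ of that limit inside the error recursion
\eqref{eq:key}, so that the recursion itself solves the game.

\section{Summary}

We have proved the contraction of Soft PR-PI from a geometric series and a
monotone limit. The coefficient $1-\eta+\gamma\eta$ appears as the row sum of a
nonnegative matrix. The inequality that contains this matrix also produces a
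deterministic equilibrium, so no theory of Markov games is needed beforehand.

\appendix

\section{Probabilistic Action Robust MDP}\label{app:pr}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

(i) By compactness, some $\pi\in\Pi$ maximizes $T^{\pi,\nu_k}v_k$ over all
policies, in every state. Put $d=T^{\pi,\nu_k}v_k-v_k$. Comparing $\pi$ with
$\pi_k$ shows that $d\ge0$. By \eqref{eq:id} and step 1,
\[
  0\le d\le N^{\pi,\nu_k}d=v^{\pi,\nu_k}-v_k\le0 .
\]
So $d=0$, which is the claim.

(ii) For $\nu^\epsilon=(1-\epsilon)\nu_k+\epsilon\nu$, identity \eqref{eq:id}
reads
$v^{\pi_k,\nu^\epsilon}-v_k=\epsilon N^{\pi_k,\nu^\epsilon}(T^{\pi_k,\nu}v_k-v_k)$.
Matrix inversion is continuous, so
\begin{equation}\label{eq:grad}
  D_k(\nu)=N^{\pi_k,\nu_k}(T^{\pi_k,\nu}v_k-v_k).
\end{equation}
Take the greedy pair $(\mu_k,\sigma)=(\pi^+_{v_k},\pi^-_{v_k})$, and put
$d=\alpha(T^{\beta_k}v_k-T^\sigma v_k)\ge0$. By \eqref{eq:split},
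\eqref{eq:grad} and step 2,
\[
  0\le d\le N^{\pi_k,\nu_k}d=D_k(\beta_k)-D_k(\sigma)\le0 .
\]
So $d=0$. Hence $T^{\pi,\beta_k}v_k=T^{\pi,\sigma}v_k$ for every $\pi$, and
$(\mu_k,\beta_k)$ is greedy as well. \qed

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

\emph{Descent.} For every $\nu$, step 3 and the two parts of
Proposition~\ref{prop} give
\[
  T^{\pi_{k+1},\nu_{k+1}}v_k
  =(1-\eta)T^{\pi_{k+1},\nu_k}v_k+\eta T^{\pi_{k+1},\beta_k}v_k
  \le(1-\eta)v_k+\eta T^{\mu_k,\nu}v_k .
\]
For $\nu=\nu_k$ the right side is at most $v_k$, by part (i). So by
\eqref{eq:sign}, $v_{k+1}$ is at most the left side. Therefore
$v_{k+1}\le v_k$, and
\begin{equation}\label{eq:step}
  v_{k+1}\le(1-\eta)v_k+\eta T^{\mu_k,\nu}v_k\qquad\text{for every }\nu .
\end{equation}
Since $\|v_k\|_\infty\le\max|r|/(1-\gamma)$, the sequence decreases to a limit
$w$.

\medskip\noindent
\emph{Rate.} Let $(\pi^*,\nu^*)=(\pi_w^+,\pi_w^-)$, which is greedy at $w$, and
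put $h=T^{\pi^*,\nu^*}w$. For every $k$,
\[
  h\le T^{\pi^*,\nu_k}w\le T^{\pi^*,\nu_k}v_k\le v_k,
\]
by greediness, by $w\le v_k$, and by part (i), in that order. Thus $h\le w$.
Greediness also gives $T^{\mu_k,\nu^*}w\le h$, that is,
$T^{\mu_k,\nu^*}v_k\le h+\gamma P^{\mu_k,\nu^*}(v_k-w)$. Inserting this in
\eqref{eq:step} yields
\begin{equation}\label{eq:key}
  0\le v_{k+1}-w\le
  \big[(1-\eta)I+\eta\gamma P^{\mu_k,\nu^*}\big](v_k-w)-\eta(w-h).
\end{equation}
The matrix in brackets is nonnegative with row sums $1-\eta+\gamma\eta$, and
$w-h\ge0$. Hence
\[
  \|v_{k+1}-w\|_\infty\le(1-\eta+\gamma\eta)\,\|v_k-w\|_\infty .
\]

\noindent
\emph{Value.} Letting $k\to\infty$ in \eqref{eq:key} gives $w\le h$, so $h=w$.
Greediness now reads $T^{\pi,\nu^*}w\le w\le T^{\pi^*,\nu}w$, and
\eqref{eq:sign} turns this into
\[
  v^{\pi,\nu^*}\le w\le v^{\pi^*,\nu}\qquad\text{for all }\pi,\nu .
\]
The left inequality gives $v^*\le w$, and the right one gives $v^*\ge w$. So
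$w=v^*$, and both claims follow. \qed

\subsection{The Steps of Algorithm~\ref{alg} Are Well Defined}\label{app:exist}

For step 1, let $\pi_k$ maximize the continuous function
$\pi\mapsto\sum_s v^{\pi,\nu_k}(s)$ on the compact set $\Pi$. The display in the
proof of Proposition~\ref{prop}(i) remains valid after summing over states, and
still forces $d=0$. Then \eqref{eq:sign} gives $v^{\pi,\nu_k}\le v_k$ for every
$\pi$, so $\pi_k$ is a valid choice. For step 2, the policy $\pi^-_{v_k}$
minimizes every coordinate of \eqref{eq:grad}, because $N^{\pi_k,\nu_k}$ is
nonnegative.

In the same way, both displayed chains in Appendix~\ref{app:prop} can be summed
with positive weights. The results therefore also hold if steps 1 and 2 optimize
an average over an initial distribution of full support.

\section{Discounted Markov Games}\label{app:mg}

\subsection{Proof of Theorem~\ref{thm:mg}}

We use the minimax theorem for one-shot games \citep{glicksberg}: if $f$ is a
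continuous real function on a product of two nonempty compact metric spaces,
then $(p,q)\mapsto\iint f\,dp\,dq$ has a saddle point among pairs of Borel
probability measures. Applied in each state to
$f(a,b)=r(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)x(s')$, it gives a greedy pair at
every $x$.

The proofs of Proposition~\ref{prop}(i) and of the existence of $\pi_k$ did not
use \eqref{eq:split}, so they apply unchanged. For part (ii), let
$(\mu_k,\sigma)$ be greedy at $v_k$. Then $\sigma$ attains the minimum in
\eqref{eq:minmax}, and this minimum equals $T^{\mu_k,\sigma}v_k$. Any minimizer
$\beta_k$ thus satisfies
\[
  T^{\pi,\beta_k}v_k\le T^{\mu_k,\sigma}v_k\le T^{\mu_k,\nu}v_k
  \qquad\text{for all }\pi,\nu .
\]
Taking $(\pi,\nu)=(\mu_k,\beta_k)$ shows that the middle term equals
$T^{\mu_k,\beta_k}v_k$, so $(\mu_k,\beta_k)$ is greedy at $v_k$.
Appendix~\ref{app:thm} now applies word for word, with any pair that is greedy
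at $w$ as $(\pi^*,\nu^*)$. \qed

\end{document}
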